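# Sampling using adaptive regenerative processes with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Restore sampler regenerates a diffusion from a cloud of particles collected along its own path. McKimm, Wang, Pollock, Robert and Roberts proved that the cloud converges to the minimal regeneration distribution when every particle is kept. Implementations, however, discard the oldest particles. We show, under no additional assumption on the target, that the cloud formed by the latest $w_n$ of the first $n$ particles converges almost surely if and only if $w_n/\log n\to\infty$. Time averages of the process are consistent as soon as $w_n\to\infty$. When $w_n\sim cn$ we identify the polynomial rate of convergence. With full memory and Brownian dynamics its exponent is below $4/(d+2)$ for every target in dimension $d\ge6$. By contrast, for regular schedules with $\sqrt n\ll w_n\ll n$ and square-integrable tour lengths, we prove a central limit theorem at the usual Monte Carlo rate, in every dimension and with an explicit variance.

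## 1. Introduction

Markov chain Monte Carlo estimates an expectation $\pi(f)$ by averaging $f$ along the path of a process. The Restore process of Wang et al. (2021) does this by interrupting simple local dynamics, such as Brownian motion, with regenerations. The regenerations are as rare as possible when they are drawn from the *minimal regeneration distribution* $\mu^+$, which can seldom be sampled directly.

McKimm et al. (2025) therefore proposed *adaptive Restore*, in which the process deposits particles as it runs and regenerates from their empirical distribution. Their main theorem states that the empirical distribution of all the particles converges weakly to $\mu^+$, almost surely.

Keeping every particle is costly. The main experiments of that paper use a variant with *Short-Term Memory*, in which the oldest particles are deleted, and this variant was observed to converge faster. The theorem does not cover deletion, and it gives no rate.

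Here we extend the theorem to every first-in-first-out schedule under which the cloud does not shrink, and we find exactly how much memory it requires. We then obtain rates, both for the cloud and for the estimates of $\pi(f)$. These show that forgetting improves the order of convergence. From dimension six onwards, the Brownian sampler with full memory fails to attain the Monte Carlo rate for some integrand, whatever the target. A sampler that stores only $n^{2/3}$ particles attains it for all bounded integrands, under a moment condition.

Section 2 recalls the Restore process, and Section 3 defines the adaptive process with a general memory schedule. Section 4 contains the theory, which is summarised and compared with earlier work in Section 4.1. Section 5 treats Brownian dynamics as an example, and Section 6 lists what remains open.

## 2. The Restore process

Let $\pi$ be a probability density on $\mathbb R^d$. The local dynamics are given by
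$$dZ_t=\nabla A(Z_t)\,dt+dW_t, \tag{1}$$
with generator $L=\frac12\Delta+\nabla A\cdot\nabla$ and reversible measure $\Gamma(dx)=e^{2A(x)}dx$. Brownian motion is the case $A\equiv0$. Put
$$h=\pi e^{-2A},\qquad \tilde\kappa=\frac{L^\dagger\pi}{\pi}=\frac{Lh}{h},\qquad \kappa^\pm=(\pm\tilde\kappa)\vee0 .$$
The minimal Restore process follows (1) and, at rate $\kappa^+$, jumps to an independent draw from
$$\mu^+(dx)=\frac{\kappa^-(x)\pi(x)}{C^+}\,dx,\qquad C^+=\pi(\kappa^-).$$
Its invariant distribution is $\pi$. The stretches of path between regenerations are called *tours*.

## 3. Adapting the regeneration distribution

A *memory schedule* is a deterministic sequence $(w_n)_{n\ge1}$ with $w_1=1$ and $w_{n+1}-w_n\in\{0,1\}$. Each new particle thus either enlarges the cloud or replaces its oldest member. Both $w_n$ and $\ell_n=n-w_n$ are nondecreasing.

Fix $a\ge0$ and any probability measure $\mu_0$ on $\mathbb R^d$. The adaptive process $X$ starts from $Y_0=X_0\sim\mu_0$ and follows (1) between regenerations. Two kinds of event occur.

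* *Additions* occur at rate $\kappa^-(X_t)$, at times $\zeta_1<\zeta_2<\cdots$. They record the particles $Y_n=X_{\zeta_n}$ and do not move $X$. We set $\zeta_0=0$.
* *Regenerations* occur at rate $\kappa^+(X_t)$. During $[\zeta_n,\zeta_{n+1})$ the new position is drawn from $\mu_n$, where
$$\mu_n=\frac1{a+w_n}\Big(a\mu_0+\sum_{j=\ell_n+1}^n\delta_{Y_j}\Big),\qquad n\ge1. \tag{2}$$

The theorem of McKimm et al. (2025) concerns $w_n=n$, with $a=1$ and $\mu_0=\delta_{Y_0}$. Their Short-Term Memory algorithm has $w_n/n\to1/n_{\rm forget}$, for an integer parameter $n_{\rm forget}$. Further examples are $w_n=\lceil n^\alpha\rceil$ with $0<\alpha<1$.

## 4. Theory

### 4.1. Summary of contributions and related work

There are four results. Those about time averages require a moment condition on the tour length, which is stated in Section 4.2.

| Memory | Conclusion | Theorem |
|---|---|---|
| arbitrary | $\mu_n\to\mu^+$ almost surely if and only if $w_n/\log n\to\infty$ | 4.6 |
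| $w_n\to\infty$ | time averages converge almost surely to $\pi(f)$ | 4.7 |
| $\sqrt n\ll w_n\ll n$ and $w_{2n}=O(w_n)$ | central limit theorem at rate $\sqrt t$ | 4.9 |
| $w_n\sim cn$ | rate of convergence with exponent $\beta\wedge\frac12$, where $\beta$ solves (13) | 4.11 |

The kernels $Q$ and $\mathcal A$ below, and the observation that $\mu^+$ and $h$ are eigenvectors of $\mathcal A$, come from McKimm et al. (2025). Their proof uses the stochastic approximation method of Benaïm, Cloez and Panloup (2018) and Wang, Roberts and Steinsaltz (2020). That method, its noncompact version (Mailler and Villemonais, 2020) and its reducible version (Benaïm, Berah and Germain, 2026) update a measure by mixing new mass into it, and compare the result with an ordinary differential equation. In (2) the update also depends on a particle added $w_n$ steps earlier. We replace the differential equation by a pathwise contraction inequality over the memory window. Its starting point, Lemma 4.3, is a form of the familiar Poisson equation technique.

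Several of our conclusions have counterparts in simpler models.

* The logarithmic threshold for moving averages of independent variables is due to Erdős and Rényi (1970). The analogous step-size condition $\gamma_n\log n\to0$ is a classical sufficient condition in stochastic approximation.
* Slow polynomial rates appear on finite spaces in Benaïm and Cloez (2015) and Blanchet, Glynn and Zheng (2016), and for balanced urns with infinitely many colours in Janson, Mailler and Villemonais (2023). Blanchet et al. repair the rate by the averaging of Polyak and Juditsky (1992), and Theorem 4.9 is in the same spirit.
* Hu and Xue (2026) find a phase transition for the elephant random walk that remembers a fixed fraction of its most recent steps. This is a one-dimensional relative of Theorem 4.11.

We know of no earlier convergence result for adaptive Restore with deletion.

### 4.2. Diffusion setting

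The following are in force throughout.

**Assumption 1.** The functions $A$ and $\pi$ are smooth, $\pi>0$, the solution of (1) does not explode, and $h\in L^2(\Gamma)$.

**Assumption 2.** The set $\mathcal X=\{\tilde\kappa\le0\}$ is compact.

These are the first two assumptions of McKimm et al. (2025). Their third, that the mean tour length is bounded on $\mathcal X$, follows from Lemma 4.1.

Under $\mathbb P_x$, let $Z$ start at $x$, and let $T$ and $\zeta$ be the first rings of conditionally independent clocks with rates $\kappa^+(Z_t)$ and $\kappa^-(Z_t)$. Define
$$P_tf(x)=\mathbb E_x[f(Z_t);t<T],\qquad G=\int_0^\infty P_t\,dt,\qquad \mathcal Ag=G(\kappa^-g),$$
$$Rf(x)=\mathbb E_x\int_0^{T\wedge\zeta}f(Z_t)\,dt,\qquad Qg(x)=\mathbb E_x[g(Z_\zeta);\zeta<T]=R(\kappa^-g)(x).$$
Cutting a tour at its first addition, or at all of its additions, gives
$$G=R+QG=R+\mathcal AR. \tag{3}$$
The letter $C$ denotes a finite deterministic constant that does not depend on the time indices and may change from line to line.

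We use three standard facts.

1. The diffusion killed at a continuous nonnegative rate has a symmetric, jointly continuous and strictly positive transition density with respect to $\Gamma$. Its semigroup is self-adjoint on $L^2(\Gamma)$ (see Demuth and van Casteren, 2000).
2. A Schrödinger operator with continuous potential that is bounded below on $C_c^\infty(\mathbb R^d)$ is essentially self-adjoint there (Wienholtz, 1958).
3. Nonnegative solutions of $\partial_tv=Lv-\kappa^+v$ on $(0,\infty)\times\mathbb R^d$ satisfy $v(t,x)\le C_Kv(t+1,y)$ for $t\ge1$ and $x,y$ in a compact set $K$ (the parabolic Harnack inequality; Aronson and Serrin, 1967).

**Lemma 4.1.**

(a) *We have $C^+>0$, $C^+\mu^+G=\pi$ and $\mu^+\mathcal A=\mu^+$. In particular, $\mathbb E_{\mu^+}T=1/C^+$.*

(b) *For compact $K$ and all $t\ge0$, $\sup_{x\in K}\mathbb P_x(T>t)\le C_K\mathbb P_{\mu^+}(T>t)$.*

(c) *The operator $\mathcal A$ is compact on the bounded Borel functions on $\mathcal X$. For such $g$, the function $\mathcal Ag$ is continuous on $\mathbb R^d$ and $\sup_{\mathbb R^d}|\mathcal Ag|\le C\sup_{\mathcal X}|g|$. Moreover $\mathcal Ah=h$, so $h$ is bounded.*

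(d) *For some $\delta>0$, $Q(x,\cdot)\ge\delta\mu^+$ for all $x\in\mathcal X$. If $\mu^+(B)>0$, then $Q(x,B)>0$ for all $x\in\mathbb R^d$.*

*Proof.* (a) Conjugation by $e^A$ turns $H=\kappa^+-L$ into a nonnegative Schrödinger operator. So $H$ is essentially self-adjoint on $C_c^\infty\subset L^2(\Gamma)$, and $P_t=e^{-tH}$. Both $h$ and $Hh=\kappa^-h$ lie in $L^2(\Gamma)$, so $h$ is in the domain of $H$, and
$$h=P_th+\int_0^tP_s(\kappa^-h)\,ds .$$
An element of $\ker H$ has zero gradient and vanishes outside $\mathcal X$, so it is zero. Hence $P_th\to0$ in $L^2(\Gamma)$, and $h=G(\kappa^-h)$ almost everywhere. This forces $C^+>0$. For $f\ge0$, symmetry gives
$$C^+\mu^+Gf=\int\kappa^-h\,Gf\,d\Gamma=\int fh\,d\Gamma=\pi(f).$$
Taking $f=\kappa^-g$ gives $\mu^+\mathcal A=\mu^+$.

(b) Apply the Harnack inequality to $P_t1$ on $K\cup\mathcal X$, use that $P_t1$ decreases in $t$, and integrate in $y$ against $\mu^+$. For $t\le1$, use $\mathbb P_{\mu^+}(T>1)>0$.

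(c) By (b), on any compact set $\mathcal Ag$ differs from $\int_\varepsilon^{1/\varepsilon}P_t(\kappa^-g)\,dt$ by at most
$$C\Big(\varepsilon+\int_{1/\varepsilon}^\infty\mathbb P_{\mu^+}(T>t)\,dt\Big)\sup_{\mathcal X}|g|,$$
and the bracket tends to zero by (a). The truncated operator has a continuous kernel. This gives continuity and, by the Arzelà–Ascoli theorem, compactness. By continuity, $\mathcal Ah=h$ everywhere. The strong Markov property at the hitting time of $\mathcal X$ gives $\sup_{\mathbb R^d}|\mathcal Ag|=\sup_{\mathcal X}|\mathcal Ag|$.

(d) Let $k_t$ be the density for killing rate $\kappa^++\kappa^-$. Then $Q(x,dy)\ge\big(\int_1^2k_t(x,y)\,dt\big)\kappa^-(y)\Gamma(dy)$, and the bracket is positive and continuous. ∎

For statements about time averages we use, with $k=1$ or $k=2$, the condition
$$\mathbb E_{\mu_0}T^k+\mathbb E_{\mu^+}T^k<\infty. \tag{T$_k$}$$

**Remark 1.** By Lemma 4.1, (T$_1$) holds whenever $\mu_0$ has compact support. For Brownian dynamics with $\liminf_{|x|\to\infty}\tilde\kappa(x)>0$ we have $\inf_x\mathbb P_x(T\le1)>0$, so both conditions hold for every $\mu_0$.

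Let $\mathcal B$ be the space of Borel functions with $\|g\|=\sup_{\mathcal X}|g|+\mu_0(|g|)<\infty$. Call $g$ *centred* if $\mu^+(g)=0$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\kappa^-\Gamma)$.

**Lemma 4.2.** *There are $\lambda\in(0,1)$ and a bounded, continuous, centred function $\varphi$ with $\mu^+(\varphi^2)>0$ and $\mathcal A\varphi=\lambda\varphi$, such that for all centred $g\in\mathcal B$, all $r>\lambda$ and all $j\ge0$,*
$$\|\mathcal A^jg\|\le C_rr^j\|g\|,\qquad \langle g,\mathcal Ag\rangle\le\lambda\langle g,g\rangle .$$

*Proof.* Let $\lambda$ be the spectral radius of $\mathcal A$ on the centred bounded functions on $\mathcal X$. With Lemma 4.1(c), this gives the first inequality. The Markov kernel $h(x)^{-1}\mathcal A(x,dy)h(y)$ on $\mathcal X$ has invariant law proportional to $h\mu^+$. It satisfies Doeblin's condition because $\mathcal A\ge Q\ge\delta\mu^+$. Hence $\lambda<1$.

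The operator $\mathcal A$ is symmetric for $\langle\cdot,\cdot\rangle$, so $j\mapsto\langle\mathcal A^jg,\mathcal A^jg\rangle$ is log-convex. The first inequality therefore gives $\langle\mathcal Ag,\mathcal Ag\rangle\le\lambda^2\langle g,g\rangle$, which implies the second.

Finally, $\langle g,\mathcal Ag\rangle=\int_0^\infty\|P_{t/2}(\kappa^-g)\|_{L^2(\Gamma)}^2\,dt$ is positive unless $g=0$ $\mu^+$-almost everywhere, in which case $\mathcal Ag=0$. Thus $\lambda>0$ and all nonzero eigenvalues are positive. By compactness, $\lambda$ is an eigenvalue. Extend a real eigenfunction to $\mathbb R^d$ by $\varphi=\lambda^{-1}\mathcal A\varphi$. ∎

### 4.3. Discrete-time system

Let $\mathcal F_i$ be the history up to time $\zeta_i$. Since $\mu_i(\mathcal X)\ge1/(1+a)$ for $i\ge1$, Lemma 4.1 gives a constant $p\in(0,1)$ such that
$$\mu_i(Q1)\ge p,\qquad C^{-1}\le\mu_i(h)\le C\qquad(i\ge0).$$
Regenerations cut $[\zeta_i,\zeta_{i+1})$ into *attempts*, numbered $0,\dots,J$. Attempt $0$ starts at $Y_i$ and the others start from $\mu_i$. Only the last ends in an addition. For $j\ge1$,
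$$\mathbb P(J\ge j\mid\mathcal F_i)=(1-Q1(Y_i))(1-\mu_i(Q1))^{j-1},$$
so that
$$\rho_i:=\mathbb E[J\mid\mathcal F_i]=\frac{1-Q1(Y_i)}{\mu_i(Q1)}\le\frac1p .$$
Each attempt has finite length by Lemma 4.1(b), so every $\zeta_n$ is finite. Also $\zeta_n\to\infty$, because $\kappa^-$ is bounded.

**Lemma 4.3.** *Let $g\in\mathcal B$, let $f$ be bounded and Borel, and assume (T$_1$) unless $f=0$. Put $v=Gf+\mathcal Ag$. There is a martingale $M=M(f,g)$, with $M_0=0$, such that for $0\le k\le n$,*
$$\int_{\zeta_k}^{\zeta_n}f(X_s)\,ds+\sum_{j=k+1}^ng(Y_j)=\sum_{i=k}^{n-1}\rho_i\mu_i(v)+M_n-M_k+v(Y_k)-v(Y_n). \tag{4}$$
*The increments of $M(g):=M(0,g)$ are bounded by $C\|g\|$. Under (T$_1$) there is a deterministic, nonincreasing and integrable $\psi$ such that*
$$\mathbb P\big(\zeta_{i+1}-\zeta_i+|M_{i+1}-M_i|>t\mid\mathcal F_i\big)\le\psi(t)\qquad(i\ge1,\ t\geq 0). \tag{5}$$
*Under (T$_2$) we may also require $\int_0^\infty t\psi(t)\,dt<\infty$.*

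*Proof.* Give each attempt a *reward* equal to the integral of $f$ along it, plus the value of $g+v$ at its endpoint if it ends in an addition. By (3), an attempt started at $x$ has mean reward $Rf(x)+Q(g+v)(x)=v(x)$. The total reward on $[\zeta_i,\zeta_{i+1})$ is
$$\int_{\zeta_i}^{\zeta_{i+1}}f(X_s)\,ds+g(Y_{i+1})+v(Y_{i+1}),$$
and by Wald's identity its mean given $\mathcal F_i$ is $v(Y_i)+\rho_i\mu_i(v)$. Define $M_{i+1}-M_i$ as the difference of these two quantities, and sum to obtain (4).

The bound for $f=0$ follows from Lemma 4.1(c). In general $|M_{i+1}-M_i|\le C(1+\zeta_{i+1}-\zeta_i)$ for $i\ge1$. Put $F(t)=\sup_{x\in\mathcal X}\mathbb P_x(T>t)+\mathbb P_{\mu_0}(T>t)$. If $\zeta_{i+1}-\zeta_i>t$, then some attempt $j$ lasts longer than $t/((j+1)(j+2))$. Therefore
$$\mathbb P(\zeta_{i+1}-\zeta_i>t\mid\mathcal F_i)\le\sum_{j\ge0}(1-p)^{j-1}F\Big(\frac t{(j+1)(j+2)}\Big).$$
The integrability statements now follow from Lemma 4.1(b). ∎

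### 4.4. Contraction over the memory window

We normalise by $h$ instead of by total mass, because $\mathcal Ah=h$. Set
$$x_n(g)=\frac{\mu_n(g)}{\mu_n(h)},\qquad p_{n,i}=\frac{\rho_i\,\mu_i(h)}{(a+w_n)\,\mu_n(h)}\,\mathbf 1_{\{\ell_n\le i<n\}} .$$
Fix $r\in(\lambda,1)$ and a finite set $\Phi\subset\mathcal B$ of centred functions. In each application, $\Phi$ contains the centred versions of the test functions involved. By Lemma 4.2, the family
$$\Psi=(r^{-j}\mathcal A^jg:\ g\in\Phi,\ j\ge0)$$
has summable norms. Define
$$D_n=\sup_{g\in\Psi}|x_n(g)|,\qquad \mathbf M_n=\big(M_n(1),M_n(h),(M_n(g))_{g\in\Psi}\big),\qquad e_n=\frac{1+|\mathbf M_n-\mathbf M_{\ell_n}|}{w_n},$$
where $|\cdot|$ is the $\ell^2$ norm. Then $D_n\le C$, and $|\mu_n(g)|\le CD_n$ for $g\in\Psi$. Also, $\mathbf M$ is a Hilbert space martingale with bounded increments. The inequality of Pinelis (1994, Theorem 3.5) for such martingales gives
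$$\mathbb P\Big(\max_{0\le j\le m}|\mathbf M_{k+j}-\mathbf M_k|\ge s\,\Big|\,\mathcal F_k\Big)\le2e^{-s^2/(Cm)} . \tag{6}$$

**Lemma 4.4.** *For $n\ge1$,*
$$0\le p_{n,i}\le \frac C{w_n},\qquad \Big|\sum_ip_{n,i}-1\Big|\le Ce_n,\qquad D_n\le r\sum_ip_{n,i}D_i+Ce_n . \tag{7}$$

*Proof.* The first bound is immediate. By (2), and by (4) with $f=0$ and $k=\ell_n$,
$$\Big|x_n(g)-\sum_ip_{n,i}\,x_i(\mathcal Ag)\Big|\le\frac C{w_n}\big(\|g\|+|M_n(g)-M_{\ell_n}(g)|\big).$$
Taking $g=h$ gives the second bound. For the third, take $g\in\Psi$ and note that $r^{-1}\mathcal Ag\in\Psi$. ∎

The next result bounds the error by the noise in a fixed number of recent windows, however irregular the schedule.

**Proposition 4.5.** *For each $\varepsilon>0$ there is a deterministic integer $K$ such that, for all $n\ge1$,*
$$D_n\le\varepsilon+\frac K{w_n}\Big(1+\max_{(n-Kw_n)^+\le j\le n}|\mathbf M_n-\mathbf M_j|\Big).$$

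*Proof.* Let $\eta\in(0,1)$, and let $n'$ maximise $D_i$ over $\ell_n+\eta w_n\le i\le n$. The indices below this range have total weight at most $C\eta+C/w_n$ in (7). Hence
$$D_n\le rD_{n'}+C\eta+Ce_n .$$
Moreover $n'\ge n-w_n$, and $w_n\ge w_{n'}=n'-\ell_{n'}\ge n'-\ell_n\ge\eta w_n$. Iterating $k$ times gives
$$D_n\le Cr^k+\frac{C\eta}{1-r}+\frac{Ck}{\eta^kw_n}\Big(1+2\max_{(n-kw_n)^+\le j\le n}|\mathbf M_n-\mathbf M_j|\Big),$$
where $C$ depends on neither $k$ nor $\eta$. Choose $k$ large and $\eta$ small. ∎

### 4.5. The memory threshold

**Theorem 4.6.** *Let Assumptions 1 and 2 hold, let $(w_n)$ be any memory schedule, and let $g$ be bounded and Borel.*

(i) *For each $\varepsilon>0$ there is $C$ such that $\mathbb P(|\mu_n(g)-\mu^+(g)|>\varepsilon)\le Ce^{-w_n/C}$ for all $n\ge1$.*

(ii) *If $\liminf w_n/\log n<\infty$ and $g$ is not $\mu^+$-almost everywhere constant, then there is $\varepsilon>0$ such that $\limsup_n|\mu_n(g)-\mu^+(g)|\ge\varepsilon$ almost surely.*

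*Consequently, $\mu_n$ converges weakly to $\mu^+$ with probability one if $w_n/\log n\to\infty$, and with probability zero otherwise.*

*Proof.* (i) Put $g-\mu^+(g)$ in $\Phi$. By Proposition 4.5, once $w_n$ exceeds a constant, the event in question forces $\mathbf M$ to oscillate by at least $w_n/C$ on a fixed interval of length at most $Kw_n$. Apply (6).

(ii) Choose $B,B'\subset\mathcal X$ of positive $\mu^+$-measure with $\gamma=\inf_Bg-\sup_{B'}g>0$. By Lemma 4.1(d), there is $p_0\in(0,1)$ such that, for $i\ge1$, each of the events $\{Y_{i+1}\in B\}$ and $\{Y_{i+1}\in B'\}$ has probability at least $p_0$ given $\mathcal F_i$. Let $\Lambda$ be such that $w_N\le\Lambda\log N$ for infinitely many $N$. Fix $\eta\in(0,1)$ with $\eta\Lambda\log(1/p_0)\le\frac12$, and put $\varepsilon=\gamma\eta/(2+2a)$.

Take a large such $N$, an index $n\in[N/2,N]$, and $m=\lceil\eta w_n\rceil$. Given $\mathcal F_{n-m}$, only the last $m$ particles of $\mu_n$ are undetermined. Any value of $\mu_n(g)$ with all of them in $B$ exceeds any value with all of them in $B'$ by at least $\gamma m/(a+w_n)\ge2\varepsilon$. So one of these two events forces $|\mu_n(g)-\mu^+(g)|\ge\varepsilon$. Since $m\le w_N$,
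$$\mathbb P\big(|\mu_n(g)-\mu^+(g)|\ge\varepsilon\mid\mathcal F_{n-w_N}\big)\ge p_0^m\ge p_0N^{-1/2}.$$
Apply this at $n=N-jw_N$ for $0\le j\le N/(2w_N)$. The probability that no such deviation occurs in $[N/2,N]$ is at most
$$(1-p_0N^{-1/2})^{N/(2\Lambda\log N)},$$
which tends to zero. Hence deviations occur infinitely often, almost surely.

For the last assertion, apply (i) and the Borel–Cantelli lemma to a countable convergence-determining class, and apply (ii) to one continuous $g$. ∎

The case $w_n=n$ contains the theorem of McKimm et al. (2025). Below the threshold the deviations never stop, but they become too rare to affect the output of the sampler.

**Theorem 4.7.** *If $w_n\to\infty$, then for each $g\in\mathcal B$, almost surely,*
$$\frac1n\sum_{i<n}|\mu_i(g)-\mu^+(g)|\to0,\qquad \frac1n\sum_{i<n}\rho_i\to1,\qquad \frac1n\sum_{j=1}^ng(Y_j)\to\mu^+(g). \tag{8}$$
*If (T$_1$) also holds, then for each bounded Borel $f$, almost surely,*
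$$\frac{\zeta_n}n\to\frac1{C^+},\qquad \frac1t\int_0^tf(X_s)\,ds\to\pi(f).$$

*Proof.* Fix $\varepsilon$, the corresponding $K$ of Proposition 4.5, and a block length $m$. For $km\le i<(k+1)m$ put $z_i=|\mathbf M_{(k+1)m}-\mathbf M_{km}|/m$. These variables are bounded, and have mean at most $Cm^{-1/2}$ given $\mathcal F_{km}$, with $C$ independent of $m$. The strong law for bounded martingale differences gives
$$\limsup_N\frac1N\sum_{i<N}z_i\le Cm^{-1/2}\quad\text{almost surely}.$$
Also $|\mathbf M_n-\mathbf M_j|\le Cm+\sum_{j\le i<n}z_i$ for $j\le n$.

Call $n$ *bad* if $D_n>3\varepsilon$ and $K(1+Cm)/w_n\le\varepsilon$. The second condition holds for all large $n$. By Proposition 4.5, for a bad $n$ the integer interval $I_n=[(n-Kw_n)^+,n)$ satisfies
$$\sum_{i\in I_n}z_i\ge\varepsilon w_n/K\ge\varepsilon|I_n|/K^2 .$$
Select the largest bad $n\le N$, then the largest bad index not exceeding $\min I_n$, and so on. The selected intervals are disjoint, and their union contains $n-1$ for every bad $n\le N$. There are thus at most $K^2\varepsilon^{-1}\sum_{i<N}z_i$ bad indices up to $N$. Letting $m\to\infty$ shows that $\{n:D_n>3\varepsilon\}$ has density zero almost surely. Since $D_n$ is bounded, the first limit in (8) follows.

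The second limit follows from the first and from (4) with $(f,g)=(0,1)$, because $\mu^+(\mathcal A1)=1$. The third then follows from (4) with $f=0$.

Under (T$_1$), $M_n(f,0)/n\to0$ almost surely, by Kolmogorov's truncation argument. Indeed, truncate the $i$th increment at level $i$. By (5), only finitely many increments are changed. The conditional means of the truncated increments are at most $i\psi(i)+\int_i^\infty\psi\to0$ in modulus, and their second moments divided by $i^2$ are summable. Now (4) and (8) give
$$\frac1n\int_0^{\zeta_n}f(X_s)\,ds\to\mu^+(Gf)=\pi(f)/C^+ .$$
The case $f=1$ gives $\zeta_n\sim n/C^+$, and the last claim follows. ∎

### 4.6. Sublinear memory and the central limit theorem

Write $\|\cdot\|_4$ for the $L^4(\mathbb P)$ norm, and put $D_n^*=\max_{\ell_n\le i\le n}D_i$.

**Lemma 4.8.** *If $w_n=o(n)$ and $C_0=\sup_nw_{2n}/w_n<\infty$, then $\|D_n^*\|_4\le Cw_n^{-1/2}$.*

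*Proof.* For large $n$ we have $\ell_n\ge n/2$. By (6), $e_n^*=\max_{\ell_n\le i\le n}e_i$ then satisfies $\|e_n^*\|_4\le Cw_n^{-1/2}$. By (7),
$$D_n^*\le r\max(D_n^*,D_{\ell_n}^*)+Ce_n^*,$$
and hence $D_n^*\le rD^*_{\ell_n}+Ce_n^*/(1-r)$. Fix $k$ with $r^k\sqrt{C_0}\le\frac12$ and iterate $k$ times. For large $n$ all the indices reached are at least $n/2$, so
$$\sqrt{w_n}\,\|D_n^*\|_4\le\tfrac12\max_{1\le i<n}\sqrt{w_i}\,\|D_i^*\|_4+C .$$
The left side is therefore bounded in $n$. ∎

**Theorem 4.9.** *Assume (T$_2$), $w_n=o(n)$, $w_{2n}=O(w_n)$ and $w_n/\sqrt n\to\infty$. Let $f$ be bounded and Borel, and put $\bar f=f-\pi(f)$ and $u=\sum_{j\ge0}\mathcal A^jG\bar f$. Then*
$$\sqrt t\,\Big(\frac1t\int_0^tf(X_s)\,ds-\pi(f)\Big)\ \Longrightarrow\ \mathcal N(0,\sigma_f^2),\qquad \sigma_f^2=2\pi(\bar fu)+3\pi(\kappa^-u^2).$$

*Proof.* The function $G\bar f$ belongs to $\mathcal B$ and is centred. By Lemma 4.2 the same is true of $u$, and $u=G\bar f+\mathcal Au$. Also $|u|\le C(1+G1)$ and $\pi(G1)=C^+\mathbb E_{\mu^+}T^2/2<\infty$, so $\sigma_f^2$ is well defined. For the pair $(\bar f,u)$ we have $v=u$ in (4), which becomes
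$$\int_0^{\zeta_k}\bar f(X_s)\,ds=M_k(\bar f,u)+V_k+V_k'+u(Y_0)-u(Y_k), \tag{9}$$
where
$$V_k=\sum_{i<k}(\rho_i-1)\mu_i(u),\qquad V_k'=\sum_{i<k}\big(\mu_i(u)-u(Y_{i+1})\big).$$
Put $\Sigma_n=\sum_{i=1}^n1/w_i$, so that $1\le\Sigma_n=o(\sqrt n)$. We show that $V$ and $V'$ are negligible, and then compute the variance of the martingale.

*Step 1: the term $V$.* One step of (4) for the pair $(0,1)$ reads
$$\rho_i-1=-\rho_i\,\mu_i(\mathcal A1-1)-\big(M_{i+1}(1)-M_i(1)\big)+\big(\mathcal A1(Y_{i+1})-\mathcal A1(Y_i)\big).$$
Multiply by $\mu_i(u)$ and sum over $i<k$. For each of the three resulting sums, the expected maximum of its modulus over $k\le n$ is at most $C\Sigma_n$:

* for the first, by Lemma 4.8, since $\mathcal A1-1$ and $u$ are both centred;
* for the second, by Lemma 4.8 and Doob's inequality;
* for the third, by summation by parts and $|\mu_{i+1}(u)-\mu_i(u)|\le C/w_{i+1}$.

Thus $\mathbb E\max_{k\le n}|V_k|=o(\sqrt n)$.

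*Step 2: the term $V'$.* Let
$$S_n=\sum_{j=1}^nu(Y_j),\qquad \Omega_n=\max_{\ell_n\le j\le k\le n}|S_k-S_j|,\qquad U_n=\frac1{w_n}\sum_{j=\ell_n}^{n-1}(S_n-S_j).$$
Then $|U_n|\le\Omega_n$. By (4) for the pair $(0,u)$, together with (6) and Lemma 4.8, we have $\|\Omega_n\|_4\le C\sqrt{w_n}$. Direct calculation gives, for $i\ge1$,
$$U_{i+1}-U_i=u(Y_{i+1})-\begin{cases}(S_i-S_{\ell_i})/w_i,&w_{i+1}=w_i,\\ U_i/w_{i+1},&w_{i+1}=w_i+1.\end{cases}$$
Since $|\mu_i(u)-(S_i-S_{\ell_i})/w_i|\le C/w_i$, it follows that
$$\max_{k\le n}|V_k'|\le\max_{1\le k\le n}\Omega_k+C\Sigma_n+2\sum_{1\le i<n:\ w_{i+1}>w_i}\frac{\Omega_i}{w_i}. \tag{10}$$
The values $w_i$ in the last sum are distinct, so its mean is at most $C\sqrt{w_n}$.

To bound the first term, put $n_0=n$ and $n_{j+1}=\ell_{n_j}$ until $0$ is reached. Each interval $[\ell_k,k]$ with $k\le n$ is covered by at most two consecutive intervals $[n_{j+1},n_j]$. As $\sum_jw_{n_j}=n$,
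$$\mathbb E\max_{1\le k\le n}\Omega_k^4\le16\sum_j\mathbb E\,\Omega_{n_j}^4\le C\sum_jw_{n_j}^2\le Cnw_n=o(n^2).$$
So (10) gives $\mathbb E\max_{k\le n}|V_k'|=o(\sqrt n)$.

*Step 3: the variance.* Write $M=M(\bar f,u)$. The reward of an attempt is now the integral of $\bar f$, plus $2u$ at the endpoint if there is an addition. From the starting point $x$ it has mean $u(x)$. By the Markov property its second moment is
$$\theta(x)=2R(\bar fu)(x)+4Q(u^2)(x), \tag{11}$$
and $\theta\in\mathcal B$ by (T$_2$). After an attempt that ends in a regeneration, the remaining rewards before $\zeta_{i+1}$ have conditional mean $\mu_i(u)/\mu_i(Q1)$. The cross terms in the square of the total reward therefore have conditional mean at most $C|\mu_i(u)|$ in modulus. Hence, for $i\ge1$,
$$\mathbb E[(M_{i+1}-M_i)^2\mid\mathcal F_i]=\theta(Y_i)+\rho_i\mu_i(\theta)-u(Y_i)^2+O(|\mu_i(u)|).$$
By (8), the Cesàro means of these variances converge almost surely to $2\mu^+(\theta)-\mu^+(u^2)$. From (3) and $\mu^+\mathcal A=\mu^+$ we get $\mu^+R=\frac12\mu^+G=\pi/(2C^+)$, and hence $\mu^+Q=\frac12\mu^+$. By (11),
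$$2\mu^+(\theta)-\mu^+(u^2)=\frac{2\pi(\bar fu)}{C^+}+3\mu^+(u^2)=\frac{\sigma_f^2}{C^+}. \tag{12}$$

*Step 4: conclusion.* By (5), the squared increments of $M$ after the first are uniformly integrable, so the Lindeberg condition holds. By the martingale invariance principle (Durrett and Resnick, 1978), $n^{-1/2}M_{\lfloor n\,\cdot\rfloor}$ converges to a Brownian motion with variance (12). The number $N(t)$ of additions by time $t$ satisfies $N(t)/t\to C^+$, by Theorem 4.7. Thus $t^{-1/2}M_{N(t)}\Rightarrow\mathcal N(0,\sigma_f^2)$. Finally, (5) shows that $n^{-1/2}\max_{i\le n}(\zeta_{i+1}-\zeta_i)\to0$ in probability. Take $k=N(t)$ in (9) and use Steps 1 and 2. ∎

### 4.7. Proportional memory

In this subsection $w_n/n\to c\in(0,1]$, which includes full memory and Short-Term Memory. Define $\beta>0$ by
$$\lambda\,\mathcal I_c(\beta)=1,\qquad \mathcal I_c(b)=\frac1c\int_{1-c}^1s^{-b}\,ds . \tag{13}$$
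There is exactly one solution, since $\mathcal I_c$ increases continuously from $\mathcal I_c(0)=1$ to infinity. For $c=1$ it is $\beta=1-\lambda$. Since $\mathcal I_c(\frac12)=2/(1+\sqrt{1-c})$,
$$\beta<\tfrac12\iff2\lambda>1+\sqrt{1-c}. \tag{14}$$
Let $\Phi$ contain $h-\mu^+(h)$ and $\mathcal A1-1$, and put $\chi_n=(1+\max_{j\le n}|\mathbf M_j|)/n$.

**Lemma 4.10.** *For $b\in(0,1)$ and $\varepsilon>0$ there is a deterministic $\eta>0$ such that $\chi_n\le\eta$ implies*
$$\Big|\sum_{i\ge1}p_{n,i}(i/n)^{-b}-\mathcal I_c(b)\Big|\le\varepsilon .$$

*Proof.* It suffices to prove convergence along an arbitrary sequence of indices and outcomes with $\chi_n\to0$. Along such a sequence $n\to\infty$. Since $w_i\ge i/C$, Proposition 4.5 gives $\max_{sn\le i\le n}D_i\to0$ for each $s>0$. So $\mu_i(h)\to\mu^+(h)$ and $\mu_i(\mathcal A1)\to1$ uniformly on these ranges. Then (4) for the pair $(0,1)$ gives $n^{-1}\sum_{i<sn}\rho_i\to s$ for $s\in[0,1]$. Thus $\sum_ip_{n,i}\delta_{i/n}$ converges weakly to the uniform law on $[1-c,1]$. The bound $p_{n,i}\le C/n$ controls the singularity of $s^{-b}$ at zero. ∎

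**Theorem 4.11.** *Let $w_n/n\to c\in(0,1]$.*

(i) *For $g\in\mathcal B$ and $0<b<\beta\wedge\frac12$, almost surely $\mu_n(g)-\mu^+(g)=O(n^{-b})$. If $\beta>\frac12$, this error is $O(\sqrt{\log\log n/n})$. Under (T$_2$), for the same $b$ and bounded Borel $f$, almost surely $t^{-1}\int_0^tf(X_s)\,ds-\pi(f)=O(t^{-b})$.*

(ii) *If $\beta<b<\frac12$, then $\liminf_nn^b\mu_n(\varphi)>0$ with positive probability, although $\mu^+(\varphi)=0$. Under (T$_1$), the bounded continuous function $f=\kappa^-\varphi$ satisfies $\pi(f)=0$ and, with positive probability,*
$$\liminf_{t\to\infty}\ t^b\cdot\frac1t\int_0^tf(X_s)\,ds>0 .$$

*Proof.* (i) Let $\gamma_n=n^{-b}$. For the second claim take instead $b=\frac12$ and $\gamma_n=(\log\log(n+16)/n)^{1/2}$. In both cases $\gamma_i/\gamma_n\le(i/n)^{-b}$ for $1\le i\le n$. By (6) at dyadic times and the Borel–Cantelli lemma, $\chi_n=O(\gamma_n)$ almost surely.

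Choose $r>\lambda$ and $r'$ with $r\mathcal I_c(b)<r'<1$. By (7) and Lemma 4.10, almost surely, for all large $n$,
$$\frac{D_n}{\gamma_n}\le r'\max_{1\le i<n}\frac{D_i}{\gamma_i}+C\frac{\chi_n}{\gamma_n}.$$
Hence $D_n=O(\gamma_n)$.

For time averages, use (4) with the pair $(f-\pi(f),0)$. The sum on its right side is $O(n^{1-b})$ by what was just proved. Under (T$_2$), (5) bounds the second moments of the martingale increments and of $\zeta_{n+1}-\zeta_n$. As $b<\frac12$, both $M_n$ and $\zeta_{n+1}-\zeta_n$ are $o(n^{1-b})$ almost surely. Now use $\zeta_n\sim n/C^+$.

(ii) We bias the first $m$ particles and show that the bias persists. Rescale $\varphi$ so that $B=\{x\in\mathcal X:\varphi(x)\ge h(x)\}$ has positive $\mu^+$-measure. Consider the event
$$E_m=\{Y_1,\dots,Y_m\in B\}\cap\{|\mathbf M_n-\mathbf M_m|\le n^{1-b}\text{ for all }n\ge m\}.$$
The first part has positive probability by Lemma 4.1(d). Given $\mathcal F_m$, the second part fails with probability at most $\sum_{n>m}2\exp(-n^{1-2b}/C)$. So $\mathbb P(E_m)>0$ for large $m$. We work on $E_m$, with constants that do not depend on $m$.

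Write $x_n=x_n(\varphi)$ and
$$\alpha_n=\frac1{(a+w_n)\mu_n(h)}\sum_{\ell_n<j\le m}h(Y_j)\ge0 .$$
Apply (4) with $f=0$ and $k=\ell_n\vee m$, first to $\varphi$ and then to $h$. For $n\ge m$ this gives
$$x_n\ge\alpha_n+\lambda\sum_{i\ge m}p_{n,i}x_i-Cn^{-b},\qquad \alpha_n+\sum_{i\ge m}p_{n,i}\ge1-Cn^{-b}. \tag{15}$$
We also have $\chi_n\le Cm/n+2n^{-b}$ and $\sum_{1\le i<m}p_{n,i}(i/n)^{-b}\le C(m/n)^{1-b}$. Since $\lambda\mathcal I_c(b)>1$, Lemma 4.10 provides $\varepsilon>0$ and $K>1$ such that
$$\lambda\sum_{i\ge m}p_{n,i}(i/n)^{-b}\ge1+\varepsilon\qquad(n\ge Km). \tag{16}$$

First consider $m\le n\le Km$. Cut the integers from $m$ onwards into blocks of length $\lfloor\eta m\rfloor$. Since $p_{n,i}\le C/m$, we can fix $\eta$ so that each block has weight at most $\frac14$. For large $m$, the first $k_0=\lceil2K/\eta\rceil$ blocks cover $[m,Km]$. We claim that $x_n\ge(\lambda/4)^k$ on the $k$th block, for $k\le k_0$, and argue by induction on $n$. By (15), $\alpha_n$ and the earlier blocks together have weight at least $\frac12$, and the current block contributes a nonnegative amount. Thus
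$$x_n\ge\frac\lambda2\Big(\frac\lambda4\Big)^{k-1}-Cm^{-b}\ge\Big(\frac\lambda4\Big)^k$$
if $m$ is large. With $\delta_0=(\lambda/4)^{k_0}$, we have shown that
$$x_n\ge\delta_0(m/n)^b \tag{17}$$
for $m\le n\le Km$.

Now let $n>Km$ and suppose that (17) holds on $[m,n)$. By (15) and (16),
$$x_n\ge(1+\varepsilon)\delta_0(m/n)^b-Cn^{-b}.$$
This implies (17) at $n$, provided $\varepsilon\delta_0m^b\ge C$. So for a sufficiently large fixed $m$, (17) holds on $E_m$ for all $n\ge m$, which proves the first claim.

By (4), (8) and (17), $\liminf_nn^{b-1}\sum_{j=1}^n\varphi(Y_j)>0$ almost surely on $E_m$. The process
$$\sum_{j=1}^{N(t)}\varphi(Y_j)-\int_0^t(\kappa^-\varphi)(X_s)\,ds$$
is a martingale with predictable quadratic variation at most $Ct$, so it is $o(t^{1-b})$ almost surely. Since $N(t)\sim C^+t$, the second claim follows. ∎

## 5. Example: Brownian local dynamics

For Brownian dynamics, the dimension alone forces $\lambda$ to be close to one. The proof combines the classical test-function arguments of Payne, Pólya and Weinberger (1956) and Hersch (1970). We claim no novelty for the eigenvalue estimate, and include it for its consequence for the sampler.

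**Proposition 5.1.** *If $A\equiv0$ and $d\ge3$, then $\lambda>(d-2)/(d+2)$.*

*Proof.* Here $h=\pi$. Let $\mathcal E(v,v')=\frac12\int\nabla v\cdot\nabla v'+\int\kappa^+vv'$ be the quadratic form of $H$, and let $\nu(dx)=\kappa^-\pi^2\,dx$. Take a smooth bounded $g$ with bounded gradient and $\nu(g)=0$. Then $v=\pi g$ is centred, and $H\pi=\kappa^-\pi$ gives
$$\mathcal E(v,v)=\mathcal E(\pi,\pi g^2)+\tfrac12\int\pi^2|\nabla g|^2=\nu(g^2)+\tfrac12\int\pi^2|\nabla g|^2 .$$
The integral defining $\mathcal Av$ is dominated by $\|g\|_\infty\pi$, so it converges in $L^2$. Since $H$ is closed, $H\mathcal Av=\kappa^-v$. By the Cauchy–Schwarz inequality and Lemma 4.2,
$$\langle v,v\rangle^2=\mathcal E(\mathcal Av,v)^2\le\langle v,\mathcal Av\rangle\,\mathcal E(v,v)\le\lambda\langle v,v\rangle\,\mathcal E(v,v).$$
Therefore
$$\nu(g^2)\le\lambda\Big(\nu(g^2)+\tfrac12\int\pi^2|\nabla g|^2\Big). \tag{18}$$

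Hersch's lemma (see El Soufi and Ilias, 1986, for general $d$) states that, since $\nu$ is finite and has no atoms, there are $z\in\mathbb R^d$ and $s>0$ with the following property. The inverse stereographic projection of $(x-z)/s$ onto the unit sphere has coordinates $g_0(x),\dots,g_d(x)$ with $\nu(g_k)=0$ for every $k$. These coordinates satisfy
$$\sum_kg_k^2=1,\qquad \sum_k|\nabla g_k|^2=d\,\omega^2,\qquad \omega(x)=\frac{2s}{s^2+|x-z|^2}.$$
The positive function $\omega^{(d-2)/2}$ solves $-\Delta y=\frac{d(d-2)}4\omega^2y$. Hence the operator $-\Delta-\frac{d(d-2)}4\omega^2$ is nonnegative, and
$$\frac{d(d-2)}4\int\omega^2\pi^2\le\int|\nabla\pi|^2<2\mathcal E(\pi,\pi)=2\nu(1).$$
Summing (18) over $g_0,\dots,g_d$ now gives $1<\lambda\big(1+\frac4{d-2}\big)$. ∎

**Corollary 5.2.** *Let $A\equiv0$, $d\ge6$ and $w_n/n\to c\ge16(d-2)/(d+2)^2$. Then $\beta<\frac12$ for every target satisfying Assumptions 1 and 2. For full memory, $\beta<4/(d+2)$. Under (T$_1$), there is a bounded continuous $f$ for which $\sqrt t\,\big(t^{-1}\int_0^tf(X_s)\,ds-\pi(f)\big)$ is not tight as $t\to\infty$.*

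*Proof.* Proposition 5.1 gives $2\lambda-1>(d-6)/(d+2)\ge\sqrt{1-c}$ and $1-\lambda<4/(d+2)$. Apply (14) and Theorem 4.11(ii). ∎

For instance, when $d=25$ the exponent with full memory is below $0.15$ for every target. Under (T$_2$), the schedule $w_n=\lceil n^{2/3}\rceil$ gives exponent $\frac12$ by Theorem 4.9, while storing a vanishing fraction of the particles.

## 6. Discussion

The cloud of adaptive Restore converges almost surely exactly when it grows faster than $\log n$, and any unbounded growth suffices for consistent estimates. In particular, the Short-Term Memory algorithm is valid. Keeping a fixed fraction of the particles can nevertheless lose the Monte Carlo rate, and with Brownian dynamics it always does so in high enough dimension. The schedules $\lceil n^\alpha\rceil$ with $\frac12<\alpha<1$ retain that rate without any knowledge of $\lambda$.

Some questions remain. We have not shown that $w_n\gg\sqrt n$ is necessary in Theorem 4.9. The lower bound in Theorem 4.11 is proved with positive probability only, and the exact order at $\beta=\frac12$ is not determined. Our constants, including $\sigma_f^2$, depend on the target and may grow with the dimension. Finally, as in the analysis of McKimm et al. (2025), we have not considered truncation of the regeneration rate.

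## References

Aronson, D. G. and Serrin, J. (1967). Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.* **25**, 81–122.

Benaïm, M., Berah, T. and Germain, P. (2026). Selection principles for quasi-stationary distributions and reinforcement processes. arXiv:2606.25857.

Benaïm, M. and Cloez, B. (2015). A stochastic approximation approach to quasi-stationary distributions on finite spaces. *Electron. Commun. Probab.* **20**. arXiv:1405.0448.

Benaïm, M., Cloez, B. and Panloup, F. (2018). Stochastic approximation of quasi-stationary distributions on compact spaces and applications. *Ann. Appl. Probab.* **28**, 2370–2416.

Blanchet, J., Glynn, P. and Zheng, S. (2016). Analysis of a stochastic approximation algorithm for computing quasi-stationary distributions. *Adv. in Appl. Probab.* **48**, 792–811.

Demuth, M. and van Casteren, J. A. (2000). *Stochastic Spectral Theory for Selfadjoint Feller Operators.* Birkhäuser.

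Durrett, R. and Resnick, S. I. (1978). Functional limit theorems for dependent variables. *Ann. Probab.* **6**, 829–846.

El Soufi, A. and Ilias, S. (1986). Immersions minimales, première valeur propre du laplacien et volume conforme. *Math. Ann.* **275**, 257–267.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23**, 103–111.

Hersch, J. (1970). Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris Sér. A* **270**, 1645–1648.

Hu, Z. and Xue, S. (2026). The elephant random walk with proportionally growing recent memory. arXiv:2611.17664.

Janson, S., Mailler, C. and Villemonais, D. (2023). Fluctuations of balanced urns with infinitely many colours. *Electron. J. Probab.* **28**. arXiv:2111.13571.

Mailler, C. and Villemonais, D. (2020). Stochastic approximation on noncompact measure spaces and application to measure-valued Pólya processes. *Ann. Appl. Probab.* **30**, 2393–2438.

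McKimm, H., Wang, A. Q., Pollock, M., Robert, C. P. and Roberts, G. O. (2025). Sampling using adaptive regenerative processes. *Bernoulli* **31**, 509–536. arXiv:2210.09901.

Payne, L. E., Pólya, G. and Weinberger, H. F. (1956). On the ratio of consecutive eigenvalues. *J. Math. and Phys.* **35**, 289–298.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30**, 838–855.

Wang, A. Q., Pollock, M., Roberts, G. O. and Steinsaltz, D. (2021). Regeneration-enriched Markov processes with application to Monte Carlo. *Ann. Appl. Probab.* **31**, 703–735.

Wang, A. Q., Roberts, G. O. and Steinsaltz, D. (2020). An approximation scheme for quasi-stationary distributions of killed diffusions. *Stochastic Process. Appl.* **130**, 3193–3219.

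Wienholtz, E. (1958). Halbbeschränkte partielle Differentialoperatoren zweiter Ordnung vom elliptischen Typus. *Math. Ann.* **135**, 50–80.
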